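# Co-Selection of Features and Instances against an Arbitrary Majority Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsupervised rare category analysis asks for the examples of a small class together with the features on which they agree. He and Carbonell formulated this task as an optimization problem, and gave a local search method with no recovery guarantee. In this paper, we study when the task can be solved in polynomial time if the majority examples are arbitrary. There are $n$ examples and $d$ bounded features, with $d$ polynomially related to $n$. Suppose that the minority class has at least $n^\kappa$ examples, $\kappa>1/2$, that it has no subcluster of its own, and that its mixed feature correlations of bounded order are at most $n^{-\beta}$, $0\le\beta<1/2$. We give a deterministic algorithm that lists $O(n^{1-\kappa})$ candidate centers, one of which is accurate on all but $d^\sigma$ features, for any positive
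$$\sigma>\frac{1-\kappa-\beta}{1-2\beta}.$$
This threshold is always below $1/2$. For $\beta<\kappa/2$, we prove a matching lower bound against polynomial tests of degree $o(\log n)$, using data sets with many more examples than features.

## 1 Introduction

A rare category is a small group of similar examples inside a large unlabeled data set. The similarity usually involves only a few features. Consider the accounts of an online service. A few may be operated by one script, and agree in the timing and the order of certain actions while differing in everything else. The remaining accounts follow no usable model. Some of them may even have been created to conceal the scripted ones.

He and Carbonell [14] proposed to select the minority examples and their relevant features jointly. They showed that the global optimum of their objective locates the minority class if no other cluster is comparably compact. Their algorithm, however, only reaches a local optimum, and exhaustive search is exponential in the number of relevant features. This leaves a basic question open: *how few examples and how few relevant features can a class have, and still be found in polynomial time, whatever the majority class is?*

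Our starting point is that majority examples can cancel the signal of the minority class in an ordinary average, but not in a whitened inner product between features. After whitening, the signal depends only on the minority class, and the mean squared noise is at most $n$. The majority class can still concentrate the signal on a few pairs of features. We determine how much this costs.

The contributions of this paper are as follows. Throughout, the features are bounded, $d$ is polynomially related to $n$, and the minority class has at least $n^\kappa$ examples with $\kappa>1/2$.

**Recovery Guarantee.** Under two deterministic conditions on the minority class alone, we recover its center on all but $d^\sigma$ features, as one entry of a short list. For a class with independent features, any positive $\sigma>(2-3\kappa)/(2-2\kappa)$ is allowed. For instance, $n^{0.6}$ examples that are compact on $d^{0.26}$ features can be found, even if the majority examples are chosen after seeing them.

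**Search Procedure.** The algorithm alternates between narrowing a set of features and splitting a set of examples. It also approximately lists cliques of size $n^{\kappa}$ in arbitrary graphs, provided that the edges leaving the clique are evenly distributed in a deterministic sense.

**Lower Bound.** Below our threshold, and for $\beta<\kappa/2$, there are data sets that satisfy the same conditions and defeat all polynomial tests of degree $o(\log n)$. In these data sets the minority examples are dependent, so we do not claim optimality for independently drawn examples.

Section 2 discusses earlier work. Section 3 sets up the problem and states the guarantees. Section 4 describes the algorithm, and Section 5 gives the lower bound. Sections 6 and 7 contain a discussion and the conclusion. All proofs are in the appendix.

## 2 Related Work

Three lines of work are close to ours: projected clustering, list-decodable estimation, and semirandom planted cliques.

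**Rare Category Analysis and Projected Clustering.** The co-selection problem is from [14]. In projective clustering, Procopiuc et al. [18] guess a few cluster members and keep the features on which they agree. When an irrelevant feature agrees with constant probability, this needs about $\log d$ guesses, and so takes quasi-polynomial time for a polynomially rare class. Our running time is polynomial.

**List-Decodable Mean Estimation.** Here a fraction $p$ of the data comes from a well-behaved distribution, and the rest is adversarial. Charikar, Steinhardt and Valiant [5] obtained error $\tilde O(p^{-1/2})$ from about $d$ minority examples. Higher moments reduce the error and need more examples [9][16]. The closest result is that of Diakonikolas et al. [7]. For $s$-sparse means and certifiably bounded moments, they obtain error $p^{-O(1/t)}$ from $(s\log d)^{O(t)}$ minority examples. In our terms, this applies when $\kappa$ exceeds an unspecified constant less than 1. We give an explicit exponent for every $\kappa>1/2$, and our basic condition does not have to be efficiently certifiable.

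**Semirandom Planted Cliques.** In the model of Feige and Kilian [11], the edges leaving a planted clique are random, and the rest of the graph is adversarial. Cliques of size about $n^{2/3}$ were recovered in [5]. This was improved to $n^{1/2+\epsilon}$ in [4], and, without edge deletions across the cut, to $\sqrt n$ times logarithmic factors in [3][13]. A clique of this size is a minority class with more than $\sqrt d$ relevant features. Our results go polynomially below $\sqrt d$. For cliques of size $n^{1/2+\epsilon}$, they replace the random cut by a density condition, although they do not allow deletions.

**Techniques.** We use several known ideas. The splitting of the examples is the multi-filter of [8][9], with the region growing argument of [17]. Spreading weights so that they cover every feasible class is used in [15][19]. Products of coordinates are used for decorrelation in [3], and our potential function follows the log-density viewpoint of [2]. The lower bound uses the conditional low-degree method [1][6], on a construction related to learning a subspace with noise [10].

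## 3 Optimization Framework

We first describe the problem for one minority class. Section 6 explains why several classes need no extra work.

### 3.1 Notation

The examples are $x_1,\dots,x_n\in[0,1]^d$. A *minority class* is a pair $(A,\mu)$, where $A\subseteq[n]$ is its set of examples and $\mu\in[0,1]^d$ is its center. Let $k=|A|$, and let $p=k/n$ be its prior. For a nonempty set of features $C\subseteq[d]$, write
$$\langle u,v\rangle_C=\frac1{|C|}\sum_{j\in C}u_jv_j,\qquad \|u\|_C=\langle u,u\rangle_C^{1/2}.$$

Given a tentative center $c\in[0,1]^d$, let $y_i=x_i-c$. For a sequence of features $T=(j_1,\dots,j_l)$, define
$$z_i(T)=y_{ij_1}\cdots y_{ij_l},\qquad z(T)=(z_1(T),\dots,z_n(T)).$$
Expectations over finite sets are uniform. For a function $f$ on $C^{2t}$, let $\|f\|_q=(\mathbb E_{C^{2t}}|f|^q)^{1/q}$. Asymptotic notation refers to $n\to\infty$ with all exponents and accuracy parameters fixed.

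### 3.2 Objective Function

Given $p$ and the number $d_r$ of relevant features, the formulation of [14] is the following, over binary vectors $a$ and $b$.

**Problem 1**
$$\min_{a,b}\ \frac1{np}\sum_{i,i'}a_ia_{i'}\sum_j b_j(x_{ij}-x_{i'j})^2\qquad\text{s.t.}\quad\sum_i a_i=np,\quad\sum_j b_j=d_r .$$

The objective is proportional to the total variance of the selected examples on the selected features. An arbitrary majority class may contain clusters that are just as compact as the minority class, so we must allow a list of about $1/p$ answers. We estimate the mean and the variance of each feature in the minority class. The variances then determine $b$, and the distances to the mean on those features determine $a$.

To do so, we solve a sequence of convex problems for instance weights. Each is specified by a center $c$ and a feature set $C$. The even integers $t$ and $q$ are constants, fixed in the appendix.

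**Problem 2**
$$\max_{a>0}\ \sum_i\ln a_i\qquad\text{s.t.}\quad\sum_ia_i\le n,\qquad\Big\|\sum_ia_iz_i\Big\|_q\le2^{2t+1}n^{1-\beta}.$$

The second constraint limits how often a product of $2t$ features has a large weighted sum. The logarithmic objective ensures that no group of examples satisfying this limit is given too little weight.

### 3.3 Justification

Define the threshold
$$\sigma^*(\kappa,\beta)=\max\Big\{0,\ \frac{1-\kappa-\beta}{1-2\beta}\Big\}.$$

**Theorem 3.1.** *Let $1/2<\kappa<1$, $0\le\beta<1/2$ and $\sigma>\sigma^*(\kappa,\beta)$. There is $\delta=\delta(\kappa,\beta,\sigma)>0$ such that, for all constants $\Delta\ge1$ and $\epsilon,\gamma>0$, there are a constant $L$ and a deterministic polynomial-time algorithm with the following property. Let $n$ be sufficiently large and $n^{1/\Delta}\le d\le n^\Delta$. The algorithm outputs a ranked list of subsets of $[n]$. Let $(A,\mu)$ be any minority class such that:*

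1. *The class is large enough, i.e. $k\ge n^\kappa$.*

2. *The class has no subcluster, i.e. for every $C\subseteq[d]$ with $|C|\ge d^\delta$ and every $\xi\in[-1,1]^d$, at most $n^\delta$ examples $i\in A$ satisfy $|\langle\xi,x_i-\mu\rangle_C|>n^{-\epsilon}$.*

3. *Its features are weakly correlated, i.e. for every sequence $j_1,\dots,j_l$ with $l\le L$ in which some feature occurs exactly once,*
$$\Big|\frac1k\sum_{i\in A}(x_{ij_1}-\mu_{j_1})\cdots(x_{ij_l}-\mu_{j_l})\Big|\le n^{-\beta}.$$

*Then one of the first $6/p$ subsets contains $(1-o(1))k$ examples of $A$, and its mean $c$ satisfies $|c_j-\mu_j|\le\gamma$ for all but at most $d^\sigma$ features $j$.*

**Proof** See the appendix.

No condition involves the majority examples. Condition (2) says that the minority class is one category: no sizable part of it deviates from the center in a common direction on many features. It plays the role of the uniqueness condition in [14, Theorem 3.1], but is imposed only inside the class. Condition (3) is vacuous for $\beta=0$. Therefore, conditions (1) and (2) alone suffice whenever $\kappa+\sigma>1$. Weaker correlations lower the threshold, and independent features give every $\beta<\kappa/2$.

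**Corollary 3.2.** *Let $1/2<\kappa<1$, $\sigma>\max\{0,(2-3\kappa)/(2-2\kappa)\}$, $\gamma>0$, and $n^{1/\Delta}\le d\le n^\Delta$. Suppose that $k\ge n^\kappa$ examples are drawn independently from a distribution on $[0,1]^d$ with independent features and mean $\mu$. The other examples are then chosen arbitrarily. With probability $1-o(1)$:*

*(a) The conclusion of Theorem 3.1 holds.*

*(b) Suppose also that the features in a set $S_{\min}$ of size $d_r$ have variance at most $v$, and the others have variance at least $v+7\gamma$. Given $p$ and $d_r$, we can list in polynomial time at most $36/p^2$ pairs $(S,c)$ with $|S|=d_r$. One of them satisfies $|S_{\min}\setminus S|\le2d^\sigma$ and, for all $x\in[0,1]^d$,*
$$\Big|\sum_{j\in S}(x_j-c_j)^2-\sum_{j\in S_{\min}}(x_j-\mu_j)^2\Big|\le2\gamma d_r+3d^\sigma .$$

**Proof** See the appendix.

When $d_r\gg d^\sigma$, part (b) gives almost all the relevant features. It also identifies the examples in the ball around $\mu$ in the relevant subspace, up to a small change of radius. These are approximate versions of the two conclusions that [14] proves for the global optimum of Problem 1.

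**Corollary 3.3.** *For every $1/2<\kappa<1$ there is $\delta'>0$ such that the following holds for every $\epsilon>0$ and large $n$. Let an $n$-vertex graph contain a clique $A$ with $|A|\ge n^\kappa$. Suppose that the edge density between any $A'\subseteq A$ and any $C$ disjoint from $A$, both of size at least $n^{\delta'}$, is within $n^{-\epsilon}$ of $1/2$. Then we can list in polynomial time $O(n^{1-\kappa})$ sets, one of which differs from $A$ in at most $\sqrt n$ vertices.*

**Proof** See the appendix.

## 4 Whitened Alternating Selection Procedure

We now describe the Whitened Alternating Selection Procedure (WASP). Given a set of examples, it searches for features on which their mean differs from the center of a minority class. Given such features, it splits the set of examples.

The procedure uses a constant $\alpha$ slightly larger than $\sigma^*$, and the quantities
$$\eta=n^{-\epsilon},\qquad\zeta=n^{-\epsilon/3},\qquad k_0=n^\kappa\zeta^2/8 .$$

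**Feature step.** Fix $c$ and $C$. Let $a$ be a feasible solution of Problem 2 whose value is within $0.1$ of the optimum. Define $n\times n$ matrices $K$ and $W$, and a function $H$ on $C^{2t}=C^t\times C^t$, by
$$K_{ii'}=\langle y_i,y_{i'}\rangle_C^{\,t},\qquad W=\big(\mathrm{diag}(a)^{-1}+K\big)^{-1},\qquad H(T,T')=z(T)^\top Wz(T').$$
For each sequence $u$ of fewer than $2t$ features of $C$, give each $j\in C$ the score
$$\phi_u(j)=\mathbb E_{U\in C^{2t-|u|-1}}\,|H(u,j,U)|^{1/\alpha}.$$
The *children* of $C$ are the nonempty sets $\{j\in C:\phi_u(j)\ge\lambda\}$, over all $u$ and $\lambda$.

**Instance step.** Let $R$ be a set of examples with mean $c$. A feature set $C$ and an example $i_0\in[n]$ define the *test* $g(i)=\langle y_{i_0},y_i\rangle_C$. The test is *wide* if at least $k_0$ examples of $R$ have $g\le0$ and at least $k_0$ have $g\ge\zeta^2/2$.

For a wide test, consider the intervals $(3\eta(l-1),3\eta l]$ with $1\le l\le\zeta^2/(7\eta)$. Let $u_l$, $o_l$ and $v_l$ count the examples of $R$ whose value is below, inside and above the $l$th interval. We choose $l$ with
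$$o_l\le\frac{\min(u_l,v_l)}{3\ln n},\tag{4.1}$$
and split $R$ into the overlapping sets
$$R_1=\{i\in R:g(i)\le3\eta l\},\qquad R_2=\{i\in R:g(i)>3\eta(l-1)\}.$$
Lemma A.5 shows that such an $l$ exists.

**Algorithm 1 Whitened Alternating Selection Procedure (WASP)**

**Input:** $x_1,\dots,x_n$ and the constants of Theorem 3.1

**Output:** a ranked list of sets of examples

1. Put $[n]$ in a queue.
2. **while** the queue is not empty **do**
3. &emsp;Remove a set $R$. Let $c$ be its mean, and let $\mathcal C=\{[d]\}$.
4. &emsp;**for** $step=1$ to $\lceil2t\Delta/\delta\rceil$ **do**
5. &emsp;&emsp;Add to $\mathcal C$ all children of its members that have at least $d^\delta$ features.
6. &emsp;**end for**
7. &emsp;**if** some $C\in\mathcal C$ and $i_0\in[n]$ define a wide test **then** split $R$ and put $R_1,R_2$ in the queue
8. &emsp;**else** declare $R$ a leaf
9. **end while**
10. Output the leaves in decreasing order of size.

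Steps 4 to 6 always use all $n$ examples, and depend on $R$ only through $c$. They work for the following reason. Suppose that $c$ is wrong on a small part of $C$. On sequences of wrong features, the average of $|H|$ is about $k$ or more. On all sequences, $\|H\|_2\le\sqrt n$ because of whitening, and $\|H\|_q=O(n^{1-\beta})$ because of Problem 2. For large $q$, interpolation gives $\|H\|_{1/\alpha}\ll k$ as soon as $\alpha>\sigma^*$. This forces some child of $C$ to be richer in wrong features, while keeping many of them. After a constant number of steps, the error of $c$ is large enough to produce a wide test.

For the computational complexity, note that each feature set has $O(d^{2t})$ children and that the depth is constant. Hence $|\mathcal C|$ is polynomial. Problem 2 is convex, with an explicit constraint of polynomial size, and the ellipsoid method solves it to the required accuracy. There are $O(n)$ leaves by Lemma A.5. The total time is therefore polynomial. Its exponent is large, and we make no claim of practical efficiency.

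## 5 Lower Bound

In this section, we give evidence that $\sigma^*$ is the true computational threshold under the conditions of Theorem 3.1.

**Theorem 5.1.** *Let $1/2<\kappa<1$, $0\le\beta<\kappa/2$, $0<\sigma<\sigma^*(\kappa,\beta)$ and $0<\delta<1$. Let $n$ be a power of 2, $d=\lfloor n^{\delta/2}\rfloor$ and $\epsilon=\delta^2/8$. There are distributions $\mathbb P$ and $\mathbb Q$ on $\{0,1\}^{n\times d}$ such that:*

1. *For every constant $L$, with probability $1-o(1)$, a data set from $\mathbb P$ has a minority class $(A,\mu)$ satisfying the three conditions of Theorem 3.1.*

2. *Suppose that an algorithm outputs a list of polynomial size that, with probability $1-o(1)$ under $\mathbb P$, contains a vector within $1/5$ of $\mu$ on all but $d^\sigma$ features. With polynomial extra time, it then distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

3. *Every real polynomial $f$ of degree $D=o(\log n)$ in the data satisfies*
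$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\cdot\sqrt{\max\{\mathrm{Var}_{\mathbb P}f,\mathrm{Var}_{\mathbb Q}f\}}.$$

**Proof** See the appendix.

In the construction, the examples form about $n^\beta$ groups, and each feature is a Hadamard codeword within each group. The minority class is a hidden subspace in every group. To a low-degree polynomial, the relevant features are visible only through linear relations among them. A fixed set of relevant features sums to zero in some group with probability about $n^{-(1-\kappa-\beta)}$. For irrelevant features, the probability is about $n^{-(1-2\beta)}$. The threshold $\sigma^*$ is the ratio of these two exponents.

## 6 Discussion

### 6.1 Multiple Minority Classes

WASP is deterministic, and Theorem 3.1 applies to every class satisfying its conditions. One run therefore serves all such classes, even if they overlap or have different relevant features. The classes do not have to be ordered or removed one at a time.

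### 6.2 No Prior Information

WASP uses the constants of Theorem 3.1, including the lower bound $n^\kappa$ on the class size. It does not use $p$ or $d_r$. A class of prior $p$ appears among the first $6/p$ outputs automatically. In Corollary 3.2(b), $p$ and $d_r$ only determine where the rankings of candidates and features are cut off.

## 7 Conclusion

We have given a polynomial-time method for co-selection against an arbitrary majority class, for minority classes of size $n^\kappa$, $\kappa>1/2$, that have no subcluster. Its threshold $\sigma^*(\kappa,\beta)$ is matched by a low-degree lower bound when $\beta<\kappa/2$.

Two questions remain open. (1) The lower bound covers polynomials of degree $o(\log n)$ and data sets with $d\le n^{\delta/2}$. It is not a proof of hardness for all algorithms, or for all ratios between $d$ and $n$. (2) For independently drawn minority examples with independent features and $1/2<\kappa<2/3$, we do not know whether the exponent in Corollary 3.2 can be lowered.

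## Appendix

### Proof of Theorem 3.1

We show that a wrong center always yields a wide test, and that splitting loses few minority examples. Lemmas A.1 to A.4 treat the feature step, and Lemma A.5 treats the instance step.

**Constants.** Since $\kappa>1/2$, we have $\sigma^*<1/2$. Fix $\alpha$ with $\sigma^*<\alpha<\min\{\sigma,1/2\}$. Then
$$\alpha+(1-2\alpha)(1-\beta)=1-\beta-\alpha(1-2\beta)<\kappa .$$
For an even integer $q>1/\alpha$, define $\omega\in(0,1)$ by $\alpha=\omega/2+(1-\omega)/q$. As $q\to\infty$, $\omega\to2\alpha$. Hence we can fix $q$ and then $\delta>0$ such that
$$\frac\omega2+(1-\omega)(1-\beta)\le\kappa-3\delta,\qquad\delta\le\sigma-\alpha,\qquad3\delta\le2\kappa-1.\tag{A.1}$$
Decreasing $\epsilon$ weakens condition (2), so we assume $\epsilon\le\delta$. Finally, fix an even $t$ such that, for large $n$,
$$(2\zeta)^t\le1/n,\qquad(2t)^{2t}\max\{\zeta,d^{-\delta/2}\}^{2t}\le n^{-q},\tag{A.2}$$
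and let $L=2t$.

Fix a class $(A,\mu)$ satisfying the three conditions. For a center $c\in[0,1]^d$, write $\theta=\mu-c$. The vectors $\theta$, $y_i$ and $x_i-\mu$ all lie in $[-1,1]^d$.

**Lemma A.1.** *If $|C|\ge d^\delta$ and $\|\theta\|_C\le\zeta$, then the weights of the feature step satisfy $\sum_{i\in A}1/a_i\le2k$.*

*Proof.* We first show that $a'=(n/k)\mathbf 1_A$ satisfies the two constraints of Problem 2. The first is clear. For the second, take $T=(j_1,\dots,j_{2t})\in C^{2t}$, and let $J(T)$ be the set of positions whose feature occurs only once in $T$. Expanding $y_i=(x_i-\mu)+\theta$ gives
$$\frac1k\sum_{i\in A}z_i(T)=\sum_{I\subseteq[2t]}\ \prod_{l\notin I}\theta_{j_l}\cdot\frac1k\sum_{i\in A}\prod_{l\in I}(x_{ij_l}-\mu_{j_l}).$$
If $I$ meets $J(T)$, the term has absolute value at most $n^{-\beta}$ by condition (3). Otherwise its absolute value is at most $\pi(T)=\prod_{l\in J(T)}|\theta_{j_l}|$.

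To bound $\mathbb E\pi$, group the sequences $T$ by the partition of $[2t]$ into positions with equal features. A partition with $m$ singleton blocks has at most $(2t-m)/2$ other blocks. Since $\mathbb E_{j\in C}|\theta_j|\le\zeta$, it contributes at most $\zeta^m|C|^{-(2t-m)/2}$. There are at most $(2t)^{2t}$ partitions, so (A.2) gives $\mathbb E\pi^q\le\mathbb E\pi\le n^{-q}$. Therefore
$$\Big\|\sum_ia'_iz_i\Big\|_q\le n\,2^{2t}(n^{-\beta}+n^{-1})\le2^{2t+1}n^{1-\beta}.$$

Let $a^*$ be the exact optimum. By first-order optimality, $\sum_ia''_i/a^*_i\le n$ for every $a''\ge0$ satisfying the constraints. Taking $a''=a'$ gives $\sum_{i\in A}1/a^*_i\le k$.

Now take $a''=a$, and let $r_i=a_i/a_i^*$. Then $\sum_i(r_i-1)\le0$ and $\sum_i\ln r_i\ge-0.1$. Thus the nonnegative numbers $r_i-1-\ln r_i$ sum to at most $0.1$, which forces $r_i\ge1/2$ for all $i$. ∎

**Lemma A.2.** *Suppose that $\|\theta\|_C\le\zeta$. Let $S\subseteq C$ satisfy $|S|\ge d^\delta$, with $|\theta_j|>\gamma$ for all $j\in S$. Then*
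$$\|H\|_{1/\alpha}=O(n^{\kappa-3\delta}),\qquad\mathbb E_{S^{2t}}|H|=\Omega(n^{\kappa-\delta}).$$

*Proof.* We have $K=\mathbb E_{T\in C^t}z(T)z(T)^\top$, and $0\preceq K\preceq W^{-1}$. Hence
$$\|H\|_2^2=\mathrm{tr}\big((W^{1/2}KW^{1/2})^2\big)\le n.$$

Next, $0\preceq W\preceq\mathrm{diag}(a)$, so $W^{\otimes q}\preceq\mathrm{diag}(a)^{\otimes q}$. With $M=\mathbb E_{T\in C^t}z(T)^{\otimes q}$, and since $q$ is even,
$$\|H\|_q^q=M^\top W^{\otimes q}M\le M^\top\mathrm{diag}(a)^{\otimes q}M=\Big\|\sum_ia_iz_i\Big\|_q^q .$$
Thus $\|H\|_q=O(n^{1-\beta})$. Hölder's inequality gives $\|H\|_{1/\alpha}\le\|H\|_2^\omega\|H\|_q^{1-\omega}$, and the first claim follows from (A.1).

For the second claim, let $\xi=\mathrm{sign}(\theta)$, and let $\xi_T$ be the product of $\xi_j$ along $T$. Define $v=\mathbb E_{T\in S^t}\,\xi_Tz(T)$. Then $v_i=\langle\xi,y_i\rangle_S^t\ge0$, because $t$ is even. By condition (2) on $S$, all but $n^\delta$ examples of $A$ have $\langle\xi,y_i\rangle_S\ge\gamma-\eta\ge\gamma/2$. Hence
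$$\mathbf 1_A^\top v\ge(k/2)(\gamma/2)^t.$$

For fixed $i\in A$, write
$$\langle y_i,y_{i'}\rangle_C=\langle y_i,x_{i'}-\mu\rangle_C+\langle y_i,\theta\rangle_C.$$
By condition (2) and the Cauchy–Schwarz inequality, this has absolute value at most $\eta+\zeta\le2\zeta$ for all but $n^\delta$ examples $i'\in A$. Together with (A.2) and Lemma A.1, we get
$$\mathbf 1_A^\top W^{-1}\mathbf 1_A=\sum_{i\in A}\frac1{a_i}+\mathbf 1_A^\top K\mathbf 1_A\le2k+k(n^\delta+1).$$
Finally, by the Cauchy–Schwarz inequality again,
$$\mathbb E_{S^{2t}}|H|\ge v^\top Wv\ge\frac{(\mathbf 1_A^\top v)^2}{\mathbf 1_A^\top W^{-1}\mathbf 1_A}=\Omega(kn^{-\delta}).\qquad∎$$

**Lemma A.3.** *Let $S\subseteq C$ be nonempty and let $\Gamma\ge1$. Suppose that every child $C'$ of $C$ satisfies $|S\cap C'|/|S|\le\Gamma(|C'|/|C|)^\alpha$. Then*
$$\mathbb E_{S^{2t}}|H|\le(5\Gamma\log_2d)^{2t}\,\|H\|_{1/\alpha}.$$

*Proof.* Consider one score $\phi=\phi_u$, and let $\bar\phi=\mathbb E_C\phi$. We claim that
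$$\mathbb E_S\,\phi^\alpha\le5\Gamma\log_2d\cdot\bar\phi^{\,\alpha}.\tag{A.3}$$
This is trivial if $\bar\phi=0$. Otherwise, by Markov's inequality, the set $\{\phi\ge2^l\bar\phi\}$ contains at most a fraction $2^{-l}$ of $C$. It is empty or a child, so it contains at most a fraction $\Gamma2^{-l\alpha}$ of $S$. Since $\phi\le d\bar\phi$,
$$\mathbb E_S\phi^\alpha\le\bar\phi^{\,\alpha}\Big(1+\sum_{l=0}^{\lfloor\log_2d\rfloor}2^{(l+1)\alpha}\,\Gamma2^{-l\alpha}\Big),$$
which gives (A.3).

For $0\le l\le2t$, let
$$E_l=\mathbb E_{u\in S^l}\Big(\mathbb E_{U\in C^{2t-l}}|H(u,U)|^{1/\alpha}\Big)^\alpha .$$
Then $E_0=\|H\|_{1/\alpha}$ and $E_{2t}=\mathbb E_{S^{2t}}|H|$. Averaging (A.3) over $u\in S^l$ gives $E_{l+1}\le5\Gamma\log_2d\cdot E_l$. ∎

**Lemma A.4.** *If $|\theta_j|>\gamma$ for more than $d^\sigma$ features, then after Step 6 the family $\mathcal C$ contains a set $C$ with $\|\theta\|_C>\zeta$.*

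*Proof.* Let $S_0=\{j:|\theta_j|>\gamma\}$, $\Phi(C)=|S_0\cap C|/|C|^\alpha$ and $\Gamma=n^{\delta/(2t)}$. By (A.1), $\Phi([d])\ge d^{\sigma-\alpha}\ge d^\delta$.

Suppose that $\Phi(C)\ge d^\delta$ and $\|\theta\|_C\le\zeta$. Then $S=S_0\cap C$ has at least $d^\delta$ elements, and Lemma A.2 gives
$$\mathbb E_{S^{2t}}|H|=\Omega(n^{2\delta})\,\|H\|_{1/\alpha}>0.$$
On the other hand, $(5\Gamma\log_2d)^{2t}=n^{\delta+o(1)}$. So the hypothesis of Lemma A.3 fails, which means that some child has $\Phi(C')>\Gamma\Phi(C)$. In particular $|C'|\ge\Phi(C')\ge d^\delta$, so Step 5 adds this child to $\mathcal C$.

If the lemma were false, we could repeat this $\lceil2t\Delta/\delta\rceil$ times, and reach a set with $\Phi>n^\Delta\ge d$. This is impossible. ∎

**Lemma A.5.** *Every wide test has an index $l$ satisfying (4.1). Each of $R_1$ and $R_2$ has at most $|R|-k_0$ elements. The sizes of all the leaves sum to at most $en$.*

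*Proof.* All the intervals lie in $(0,\zeta^2/2)$, so $u_l,v_l\ge k_0\ge1$. This proves the second claim.

Let $\nu=1/\ln n$, and suppose that (4.1) fails for all $l$. The indices with $u_l\le v_l$ form an initial segment, on which $u_l$ grows by a factor at least $1+\nu/3$ at each step. This segment has length $O(\log^2n)$. The same holds for the remaining indices, using $v_l$ in the reverse order. But there are $\Omega(n^{\epsilon/3})$ indices, a contradiction.

For the last claim, drop the index $l$, assume by symmetry that $u\le v$, and let $N=|R|=u+o+v$. Since $o\le u\le v$, we have $N/(u+o)\ge3/2$. Hence
$$1+o/u\le1+\nu/3\le(3/2)^\nu\le\big(N/(u+o)\big)^\nu,$$
that is, $(u+o)^{1+\nu}\le uN^\nu$. Also $(v+o)^{1+\nu}\le(v+o)N^\nu$. Adding these gives $|R_1|^{1+\nu}+|R_2|^{1+\nu}\le|R|^{1+\nu}$. Therefore the sizes of the leaves sum to at most $n^{1+\nu}=en$. ∎

**Completing the proof.** Consider any test $g$ used by the algorithm. By condition (2) with $\xi=y_{i_0}$, all but $n^\delta$ examples of $A$ have $g(i)$ within $\eta$ of $\langle y_{i_0},\theta\rangle_C$. An interval of length $2\eta$ lies entirely in the range of values kept by $R_1$, or in the range kept by $R_2$. So one of the two sets loses at most $n^\delta$ examples of $A$.

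Follow these sets from $[n]$ to a leaf $R$. By Lemma A.5, there are at most $n/k_0$ splits on the way. By (A.1), the number of minority examples lost is at most
$$n^{1+\delta}/k_0\le8n^{1-\kappa+2\delta}\le8n^{\kappa-\delta}=o(k).$$
In particular $|R|\ge k/2$, and at most $2en/k<6/p$ leaves are this large.

Let $c$ be the mean of $R$, and suppose that it is wrong by more than $\gamma$ on more than $d^\sigma$ features. Lemma A.4 gives $C\in\mathcal C$ with $\|\theta\|_C>\zeta$. By condition (2) with $\xi=\theta$, some $i_0\in A$ has
$$\langle y_{i_0},\theta\rangle_C=\|\theta\|_C^2+\langle x_{i_0}-\mu,\theta\rangle_C\ge\zeta^2-\eta .$$
For the test defined by $C$ and $i_0$, at least $k/4\ge k_0$ examples of $R$ then have $g\ge\zeta^2-2\eta\ge\zeta^2/2$. Since $c$ is the mean of $R$, we have $\sum_{i\in R}g(i)=0$. As $g\ge-1$, at least $k\zeta^2/8\ge k_0$ examples of $R$ have $g<0$. The test is therefore wide, contradicting that $R$ is a leaf. ■

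### Proof of Corollary 3.2

By continuity, choose $\beta<\kappa/2$ with $\sigma>\sigma^*(\kappa,\beta)$. Take $\delta$ from Theorem 3.1, and let $\epsilon=\delta/(4\Delta)$.

Each product in condition (3) has mean zero and lies in $[-1,1]$. By Hoeffding's inequality and a union bound over $O(d^L)$ sequences, all the averages are $O(\sqrt{\log n/k})\le n^{-\beta}$ with probability $1-o(1)$.

If condition (2) fails for a set $C$, then $m=\lceil n^\delta/2\rceil$ examples deviate in the same direction. The sum of their deviations is linear in $\xi$, so it exceeds $m\eta$ for some $\xi\in\{-1,1\}^C$. By Hoeffding's inequality, the probability that this happens for some set of size $s$, some signs and some $m$ examples is at most
$$(2d)^s\,n^m\exp(-2\eta^2ms).\tag{A.4}$$
Both $\eta^2m$ and $\eta^2s$ are $n^{\Omega(1)}$ for $s\ge d^\delta$, so these bounds sum to $o(1)$. This proves (a).

For (b), apply (a) to the matrix $(x_{ij})$ and to the matrix $(x_{ij}^2)$. Form all pairs $(c,c')$ of means from the first $6/p$ outputs of the two runs. For each pair, let $S$ consist of the $d_r$ features with the smallest values of $c'_j-c_j^2$.

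For the correct pair, these values are within $3\gamma$ of the variances, outside a set $E$ of at most $2d^\sigma$ features. Outside $E$, every relevant feature thus precedes every irrelevant one. Hence $S_{\min}\setminus S\subseteq E$ or $S\setminus S_{\min}\subseteq E$, and these two differences have equal size.

Now compare the two squared distances. Common features with $|c_j-\mu_j|\le\gamma$ contribute an error of at most $2\gamma$ each. The other common features contribute at most $d^\sigma$ in total. The sums over $S\setminus S_{\min}$ and $S_{\min}\setminus S$ both lie in $[0,2d^\sigma]$, so they differ by at most $2d^\sigma$. ■

### Proof of Corollary 3.3

Use the adjacency matrix with ones on the diagonal. Let $\mu_j=1$ for $j\in A$, and $\mu_j=1/2$ otherwise. Take $\beta=0$, $\sigma=1/2>1-\kappa$ and $\gamma=1/5$. Let $\delta$ be given by Theorem 3.1, and set $\delta'=\delta/2$.

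Suppose that more than $n^\delta$ rows of $A$ deviate by more than $\eta'$ for some $C$ and $\xi$, where $|C|\ge n^\delta$. At least $n^{\delta'}$ of them deviate in the same direction. Their mean $\bar x$ satisfies
$$\sum_{j\in C\setminus A}|\bar x_j-1/2|>\eta'|C|.$$
Split $C\setminus A$ by the sign of $\bar x_j-1/2$, and apply the density condition to each part of size at least $n^{\delta'}$. The sum is then at most $n^{-\epsilon}|C|+n^{\delta'}$, so $\eta'<n^{-\epsilon}+n^{-\delta/2}$.

Condition (2) therefore holds with $\min\{\epsilon,\delta/2\}/2$ in place of $\epsilon$. For each of the first $6n^{1-\kappa}$ means $c$, output $\{j:c_j>3/4\}$. ■

### Proof of Theorem 5.1

**Construction.** Choose $\beta'\in(\beta,\kappa/2)$ and $\sigma_1$ with $\sigma<\sigma_1<\sigma^*(\kappa,\beta')$. Write $n=2^N$, and set
$$g=2^{\lfloor\beta'N\rfloor},\quad m=N-\lfloor\beta'N\rfloor,\quad m'=\lfloor(1-\kappa)N\rfloor-1,\quad b=2^{m-m'},\quad s=d^{\sigma_1}.$$
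Then $2n^\kappa\le gb\le4n^\kappa$ and $b\ge g$.

The examples are indexed by pairs $(h,u)\in[g]\times\mathbb F_2^m$, and we call $h$ the group. Each feature $j$ has a label $v_{jh}\in\mathbb F_2^m$ in each group, and
$$x_{(h,u),j}=\tfrac12\big(1+(-1)^{u\cdot v_{jh}}\big).$$

Under $\mathbb Q$, all labels are independent and uniform. Under $\mathbb P$, each feature joins a set $S$ independently with probability $s/d$. Labels outside $S$ are independent and uniform. For $j\in S$, we set $v_{jh}=B_hw_{jh}$, where the matrices $B_h\in\mathbb F_2^{m\times m'}$ and the vectors $w_{jh}\in\mathbb F_2^{m'}$ are independent and uniform.

Let $U_h$ be a subspace of $\ker B_h^\top$ with $b$ elements, chosen as a function of $B_h$. The minority class is
$$A=\{(h,u):u\in U_h\setminus\{0\}\},$$
with $\mu_j=1$ on $S$ and $\mu_j=1/2$ elsewhere. Its examples equal $\mu$ on $S$.

**Part 1.** We have $k=g(b-1)\ge n^\kappa$. Condition on $S$ and on the matrices $B_h$. We may assume $|S|\le d/2$.

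For condition (3), a product containing a feature of $S$ vanishes. Otherwise, the sum of the labels along the sequence is uniform in each group, independently across groups, because one feature occurs only once. The sum of the products over $A$ is then $2^{-l}(bZ-g)$, where $Z\sim\mathrm{Bin}(g,1/b)$ counts the groups in which the sum of labels is orthogonal to $U_h$. Since $g\le b$, we have $Z\le\ln n$ except with probability $n^{-\omega(1)}$. So all the averages are $O(\log n/g)\le n^{-\beta}$ with probability $1-o(1)$.

For condition (2), let $\eta=n^{-\epsilon}$, and note that $\eta^2d^\delta=n^{\Omega(1)}$. We use the following case of the restricted isometry theorem for bounded orthonormal systems [12, Theorem 12.31]. Evaluate the $b$ characters of a finite abelian group at $d'$ independent uniform points. If $d'\ge C_0m_0\ln^4b$, for an absolute constant $C_0$, then with probability at least $1-b^{-\ln^3b}$ every $m_0$ of the resulting vectors form a matrix of squared operator norm at most $2d'$.

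Apply this in each group to the features outside $S$, with $m_0=\lfloor d/\ln^5n\rfloor$. If $m_0$ minority examples of one group deviated by more than $\eta$ for the same $C$ and $\xi$, then $m_0(2\eta|C|)^2\le2d|C|$. This is false for $|C|\ge d^\delta$. So each group has at most $d$ deviating examples.

Minority examples from distinct groups are independent and uniform outside $S$. The union bound (A.4), applied to $\lceil d/2\rceil$ examples from distinct groups, shows that with probability $1-o(1)$ no pair $(C,\xi)$ has deviating examples in more than $d$ groups. In total, at most $d^2\le n^\delta$ examples deviate.

**Part 2.** For each listed vector $c$, let $\hat S=\{j:c_j>3/4\}$. Answer $\mathbb P$ if, for some $c$, we have $|\hat S|\ge s/2$ and every group has an example with $u\ne0$ that equals 1 on at least 90% of $\hat S$.

Under $\mathbb P$, with probability $1-o(1)$, $|S|=(1+o(1))s$ and the correct $c$ gives a set differing from $S$ in $o(s)$ features. So the test answers $\mathbb P$. Under $\mathbb Q$, examples with $u\neq0$ from distinct groups are independent and uniform. The probability that any set passes the test is at most
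$$\sum_{l\ge s/2}d^{\,l}n^g\exp(-0.32\,gl)=o(1),$$
since $g$ and $s$ are both $n^{\Omega(1)}$.

**Part 3.** A polynomial of degree $D$ is a linear combination of characters
$$\chi_\xi=(-1)^{\sum_{j,h}\xi_{jh}\cdot v_{jh}},\qquad\xi_{jh}\in\mathbb F_2^m,$$
in which at most $D$ of the vectors $\xi_{jh}$ are nonzero. These characters are orthonormal under $\mathbb Q$.

Let $\xi_h$ be the $m\times d$ matrix with columns $\xi_{jh}$. Say that $\xi\ne0$ has *type* $(c,r)$ if it involves $c$ features and $\sum_h\mathrm{rank}\,\xi_h=r$. Then $1\le c,r\le D$. Writing the matrices as sums of $r$ rank-one terms shows that there are at most $d^c(g2^c2^m)^r=d^c(2^cn)^r$ characters of this type.

A *relation* in group $h$ is a vector $\lambda\in\mathbb F_2^d$, supported on $S$, with $\sum_j\lambda_jw_{jh}=0$. Condition on $S$ and $w$, and average over the matrices $B_h$ and the remaining labels. The expectation of $\chi_\xi$ is 1 if $\xi$ is supported on $S$ and $\sum_j\xi_{jh}w_{jh}^\top=0$ for all $h$. It is 0 otherwise. The first case occurs exactly when every row of every $\xi_h$ is a relation in group $h$. Consequently,
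$$\mathbb E_{\mathbb P}\chi_\xi=(s/d)^c\,2^{-m'r}.$$
Since $2^c=n^{o(1)}$ and $2^{-m'}=\Theta(n^{\kappa-1})$,
$$\sum_{\xi\text{ of type }(c,r)}(\mathbb E_{\mathbb P}\chi_\xi)^2\le(s^2/d)^c\,n^{r(2\kappa-1+o(1))}.\tag{A.5}$$

Types with large $r$ are handled by conditioning. Let $\tau=1-\kappa-\beta'>0$. We have
$$2+\frac{2\kappa-1}{\tau}=\frac{1-2\beta'}{\tau}=\frac1{\sigma^*(\kappa,\beta')}<\frac1{\sigma_1}.$$
So we can fix $0<\nu<\tau/2$ such that
$$\rho=\frac1{\sigma_1}-2-\frac{2\kappa-1+\nu}{\tau-2\nu}>0.$$
Call a type *dense* if $s^c\le n^{r(\tau-2\nu)}$. For a dense type, the probability that some $c$ features of $S$ support relations of total rank $r$ is at most
$$s^c\,(g\,2^c\,2^{-m'})^r=s^c\,n^{-r(\tau-o(1))}\le n^{-\nu}.$$
Let $\mathcal E$ be the event that this happens for no dense type. It depends only on $S$ and $w$, and $\mathbb P(\mathcal E)\ge1-D^2n^{-\nu}=1-o(1)$. Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$.

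Characters of dense type have expectation 0 under $\mathbb P'$. For the others, $0\le\mathbb E_{\mathbb P'}\chi_\xi\le2\,\mathbb E_{\mathbb P}\chi_\xi$, because the conditional expectations given $S$ and $w$ are nonnegative. For a type that is not dense, $n^r<s^{c/(\tau-2\nu)}$. As $d=s^{1/\sigma_1}$, the right side of (A.5) is then at most $s^{-\rho c}$. Summing over the nontrivial characters under consideration,
$$\sum_{\xi\ne0}(\mathbb E_{\mathbb P'}\chi_\xi)^2\le4D^2s^{-\rho}=o(1).$$

Two applications of the Cauchy–Schwarz inequality now give
$$|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f},\qquad|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb P}f|\le\frac{\sqrt{1-\mathbb P(\mathcal E)}}{\mathbb P(\mathcal E)}\sqrt{\mathrm{Var}_{\mathbb P}f}.$$
Adding them proves Part 3. ■
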